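# How much error must a chain of thought accumulate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of thought replaces one prediction over $N$ answers by $T$ predictions over $m$ tokens. Suppose that $T$ is $r>1$ times the minimum $\log_m N$, that the steps are trained one after another, and that their average error in total variation is $\epsilon$. We ask for the least error in the final answer that can be guaranteed from these facts alone. First let the decoder sample its tokens, and let the task have either one correct answer per prompt or a teacher that supplies answer probabilities. We show that the best guarantee tends to $\min\{1,\epsilon/H_m^{-1}(1-1/r)\}$ as $N\to\infty$, where $H_m$ is the $m$-ary entropy. Next let the answers follow an arbitrary unknown distribution, observed through one demonstration per prompt, and let the decoder choose how a token is read from each prediction. The optimal multiplier of $\epsilon$ then tends to $r/(r-1)$ as first $N$ and then $m$ grow, the same limit as for tasks with one answer. Both constructions run in time polynomial in $\log N$ for fixed $m$ and $r$. The results relate step error to answer error. They do not assert that the steps are easy to learn.

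## 1. Introduction

Splitting a prediction into steps makes each decision smaller, but it also creates more opportunities to fail. Nadgir, Balasubramanian and Chaudhari (2026) use this tension to explain chain of thought (CoT). In their account, a step with $m$ classes, learned from $D$ samples in dimension $d$, has error $\epsilon\propto m^{2/d}D^{-1/d}$. They add these errors along a reasoning tree, and model thinking as an increase in depth by a factor $r$. This leads to an optimal degree $e^{d/2}$ and to a least error proportional to $\ln N$, which they argue no amount of thinking can improve. They leave open what happens on creative tasks, where a prompt has many acceptable answers.

Adding step errors charges the answer for every wrong token, although a redundant chain may survive some of them. For tasks with one answer, error-correcting output codes already give bounds independent of $N$ (Dietterich and Bakiri, 1995; Guruswami and Sahai, 1999). Our goal is to find the actual limit. Given the degree, the depth and the step error, how accurate can *any* chain be? Does the limit change when the chain must reproduce a whole distribution of answers?

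We first consider decoders that sample their tokens, on tasks with one answer per prompt. We construct a chain whose answer error is at most

$$\frac{\epsilon}{H_m^{-1}(1-1/r)}$$

for every $m$, $r>1$ and $N$, however the step errors are correlated. The same bound holds for any answer distribution if a teacher supplies its probabilities during training. As $N\to\infty$, no scheme with the same budget of sampled tokens has a better worst-case guarantee. This includes schemes that search, verify or vote.

We then remove the teacher. A demonstration no longer tells us whether a token was wrong, since a different token may lead to an equally good answer. Nevertheless, if the decoder may supply the random numbers used in sampling, and the degree is a sufficiently large constant, the answer error is at most

$$\Big(\frac{r}{r-1}+\gamma\Big)\epsilon+o(1)$$

for any prescribed $\gamma>0$, as $N\to\infty$. The factor $r/(r-1)$ is necessary even for tasks with one answer. In this regime, open-ended tasks cost no more than closed ones, and deep enough thinking makes the whole answer almost as accurate as a single step.

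## 2. A chain of thought converts step error into answer error

A *task* is a joint distribution of a prompt $x$ and an answer $y\in\{1,\dots,N\}$. Write $p_x$ for the law of $y$ given $x$. The task is *single-answer* if every $p_x$ is a point mass.

A chain of degree $m\ge2$ and depth $T$ uses classifiers $B_1,\dots,B_T$. Given a prompt $x$ and a finite string $c$, called the context, $B_t(x,c)$ is a probability vector on the tokens $\{0,\dots,m-1\}$. The chain itself consists of two randomized algorithms, an annotator and a decoder. Both treat $x$ as opaque.

**The annotator writes the training data.** For each step $t$, it turns an example $(x,y)$ into one context $c$ and one target token $a$. It may evaluate $B_1,\dots,B_{t-1}$ to do so. The classifiers can therefore be fitted in order by ordinary supervised learning. Every example is used at every step, and no prompt is reweighted.

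Let $\mu_t(x,c)$ be the conditional law of the target token, taken to be uniform on contexts that never occur. The *step errors* and their average are

$$\epsilon_t=\mathbb E\,\mathrm{TV}\big(B_t(x,c),\mu_t(x,c)\big),\qquad \epsilon=\frac1T\sum_{t=1}^T\epsilon_t .$$

The expectation is over the training distribution of step $t$, and TV is total variation distance.

**The decoder produces an answer.** It learns about $x$ only by calling the classifiers, and each call returns one token. We distinguish two kinds of chain.

- In a *sampled* chain, the decoder makes at most $T$ adaptive calls. Each names a pair $(t,c)$ and returns a fresh sample from $B_t(x,c)$.
- In a *steered* chain, the decoder calls each classifier at most once, adaptively and in any order. Each call also specifies a rule that maps the probability vector to a token. Examples are greedy decoding and sampling with a supplied random number.

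If the output has law $\hat p_x$, the *answer error* is

$$E=\mathbb E\,\mathrm{TV}(\hat p_x,p_x).$$

For a single-answer task, this is the probability of a wrong answer.

**Thinking is measured by the depth factor.** Throughout, $N\ge2$, $r>1$ and $T=\lceil r\log_mN\rceil$. Asymptotic notation refers to $N\to\infty$ with the other parameters fixed. It is uniform over tasks and classifiers.

The function

$$H_m(\tau)=\tau\log_m(m-1)-\tau\log_m\tau-(1-\tau)\log_m(1-\tau)$$

increases from $0$ to $1$ on $[0,1-1/m]$. Define

$$\tau=H_m^{-1}(1-1/r),\qquad \alpha=\ln\big(m(1-\tau)\big),\qquad \beta=\ln\frac{m-1}{m\tau}.$$

Then $\alpha,\beta>0$, and direct substitution gives

$$\frac{e^{\alpha}+(m-1)e^{-\beta}}m=1,\qquad \alpha-\tau(\alpha+\beta)=\big(1-H_m(\tau)\big)\ln m=\frac{\ln m}{r}.\tag{1}$$

Note that $\tau\to1-1/m$ as $r\to\infty$, and $\tau\to1-1/r$ as $m\to\infty$.

## 3. With one answer or a teacher, the best sampled chain multiplies the step error by $1/\tau$

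**Theorem 1.** *There is a sampled chain such that, for every single-answer task and all classifiers,*

$$E\le\epsilon/\tau .$$

*The same bound holds for every task if the annotator has a teacher, meaning that it can evaluate the cumulative distribution function of $p_x$. Both algorithms use $\mathrm{poly}(m,T)$ arithmetic operations and calls.*

An autoregressive model is such a teacher when answers are ordered lexicographically.

**We will first assign a token to every answer.** The context is the sequence of tokens emitted so far. Before each step, every answer is assigned a token. Let $\ell_t(y)$ count the steps, among the first $t$, at which the emitted token differed from the one assigned to $y$.

To make the next assignment, sort the answers by increasing $\ell_t$ and deal out the tokens $0,1,\dots,m-1,0,1,\dots$ cyclically. Then permute the tokens within each set of answers with equal $\ell_t$, so that they are nondecreasing in $y$. This permutation only serves to make the computation efficient.

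Define the score of an answer, and the largest possible final score, by

$$s_t(y)=t\alpha-\ln N-(\alpha+\beta)\ell_t(y),\qquad M=T\alpha-\ln N .$$

A score rises by $\alpha$ after an agreement and falls by $\beta$ otherwise. By (1),

$$M\ge \tau(\alpha+\beta)T>0.\tag{2}$$

**Lemma 2.** *For every sequence of emitted tokens, $\sum_y s_T(y)_+\le M$.*

*Proof.* Let $\phi(s)=e^s$ for $s\le0$ and $\phi(s)=1+s$ for $s>0$. This function is increasing and convex, while $z\mapsto\phi(\ln z)$ is concave. Jensen's inequality and (1) give

$$\tfrac1m\phi(s+\alpha)+\tfrac{m-1}m\phi(s-\beta)\le\phi(s).\tag{3}$$

Put $\Phi_t=\sum_y\phi(s_t(y))$, so that $\Phi_0=1$. At time $t$, list the scores as $z_1\ge\dots\ge z_N$, and set $u_i=\phi(z_i+\alpha)-\phi(z_i-\beta)$. The $u_i$ are nonnegative and nonincreasing. Because the tokens were dealt cyclically, their sum over the answers assigned any one token is at most

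$$u_1+u_{m+1}+u_{2m+1}+\dots\le u_1+\frac1m\sum_{i\ge2}u_i .$$

Add $\sum_i\phi(z_i-\beta)$ and apply (3) for each $i\ge2$. Whichever token is emitted,

$$\Phi_{t+1}\le\Phi_t+\phi(z_1+\alpha)-\phi(z_1).$$

Since $z_1\le t\alpha-\ln N$, convexity bounds the increment by $\phi((t+1)\alpha-\ln N)-\phi(t\alpha-\ln N)$. Summing gives $\Phi_T\le1+\phi(M)=2+M$.

If at least two final scores are positive, the positive scores sum to at most $\Phi_T-2\le M$. Otherwise the claim holds because no score exceeds $M$. ∎

**The decoder holds a lottery.** It samples from $B_1,\dots,B_T$ in order and then outputs each $y$ with probability $s_T(y)_+/M$. By Lemma 2 these numbers sum to at most one, and any remainder goes to answer $1$. By (2),

$$\mathbb P(\text{output}\ne y\mid\text{tokens})\le\frac{\ell_T(y)}{\tau T}\qquad\text{for every }y.\tag{4}$$

**We will next couple the chain to the demonstration.** Fix $x$ and let $y\sim p_x$. The annotator builds a history one token at a time. If the history before step $t$ is $c$, the training target is the token $a$ assigned to $y$.

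Once $B_t$ has been fitted, write $b=B_t(x,c)$ and $\mu=\mu_t(x,c)$. The annotator appends $a$ to the history with probability $\min\{1,b_a/\mu_a\}$. Otherwise it appends a token drawn in proportion to $(b-\mu)_+$.

This is a maximal coupling. Given $c$, the appended token has law $b$ and differs from $a$ with probability $\mathrm{TV}(b,\mu)$. Hence the annotator's history has the same law as the decoder's, and $\mathbb E\,\ell_T(y)=T\epsilon$. Run the lottery on the annotator's history. By (4), the output differs from $y$ with probability at most $\epsilon/\tau$. This bounds $E$.

It remains to compute $\mu$. For a single-answer task it is the point mass at $a$, so the annotator needs only $y$. In general, the assignment at step $t$ introduces at most $(m-1)t$ new cut points in $\{1,\dots,N\}$. Along a fixed history, all assignments are therefore constant on each of at most $mT^2$ intervals.

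The joint probability of $y$ and that history is $p_x(y)$ times a product of coupling probabilities, and this product is constant on each interval. So $\mu$ can be computed from the teacher's probabilities for these intervals. The same intervals suffice to compute the assignments and the lottery. This proves Theorem 1. ∎

**No other use of the tokens has a better guarantee.**

**Theorem 3.** *Let $0\le\epsilon_0\le1$. For every sampled chain, with or without a teacher, there are a single-answer task and classifiers with $\epsilon_t\le\epsilon_0$ for all $t$ and*

$$E\ge\min\{1,\epsilon_0/\tau\}-o(1).$$

*Proof.* Fix $\tau'\in(\tau,1-1/m)$, and define $\alpha',\beta'$ from $\tau'$ as before. Let the prompt consist of a uniform answer $y$ and an independent flag, raised with probability $\min\{1,\epsilon_0/\tau'\}$.

Define the classifiers in order. On unflagged prompts set $B_t=\mu_t$. On flagged prompts, let $B_t$ be the law of a sample from $\mu_t$ plus independent noise modulo $m$. The noise is zero with probability $1-\tau'$ and is otherwise uniform on the nonzero residues. Every step error is at most $\epsilon_0$.

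We may assume that the decoder makes exactly $T$ calls. Condition on a raised flag, on the decoder's coins, and on the uniform random numbers used to sample from the $\mu_t$. For each $y$, the map from noise sequences to token sequences is injective. A noise sequence with $\ell$ nonzero entries has probability $m^{-T}\exp(T\alpha'-(\alpha'+\beta')\ell)$. Each of the $m^T$ token sequences is decoded to one answer. So for any $\tau''<\tau'$, the probability of success is at most

$$\mathbb P\big(\mathrm{Bin}(T,\tau')<\tau''T\big)+\frac1N\exp\big(T\alpha'-T(\alpha'+\beta')\tau''\big).$$

Since $H_m(\tau')>H_m(\tau)$, we can choose $\tau''$ with $\alpha'-(\alpha'+\beta')\tau''<(\ln m)/r$. Both terms then vanish, uniformly over chains. Finally let $\tau'$ decrease to $\tau$. ∎

For example, a binary chain of twice the minimal depth has $1/\tau\approx9.09$, whatever the number of answers.

**Remark 4 (The optimal degree under the power law).** Assume that the law $\epsilon=Cm^{2/d}D^{-1/d}$ of Nadgir et al. holds for the steps above. Their least summed error is $(2e/d)(\ln N)\,CD^{-1/d}$. Theorem 1 instead gives $CD^{-1/d}m^{2/d}/\tau$, which decreases with $r$ to

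$$CD^{-1/d}\,\frac{m^{1+2/d}}{m-1}.$$

Over real $m>1$, this is minimized at $m=1+d/2$. For large $d$ the minimum is $(1+O(d^{-1}\ln d))\,CD^{-1/d}$. Thus the best degree at large depth is linear in the dimension.

## 4. At large degree, steered chains reach the same limit for every task, from demonstrations alone

The coupling in Section 3 needs $\mu_t$, which a single demonstration does not reveal. We now give a chain whose annotator uses only the example $(x,y)$ and the earlier classifiers.

**Theorem 5.** *Fix $r>1$. There are steered chains, without a teacher, that satisfy the following for every task and all classifiers.*

*(a) For every $m\ge2$, $\;E\le2\epsilon/\tau+o(1)$.*

*(b) For every $\gamma>0$ and every $m\ge m_0(r,\gamma)$,*

$$E\le\Big(\frac r{r-1}+\gamma\Big)\epsilon+o(1).$$

*The contexts have $O(T^2)$ bits. The expected number of arithmetic operations and calls is polynomial in $T$.*

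Each step will be a multiple-choice question. The annotator hides the demonstration among decoys drawn from the current sampler, and the classifier must find it. The next sampler draws several candidates and returns the one that the classifier picks.

Carried out literally, this is a knockout tournament with exponentially many matches. We avoid that cost by showing the classifier the random seeds of the candidates. Only the winning seed then has to be expanded.

**We will first construct the seeds.** Choose $\rho\in(0,1)$ and a set $\mathcal K\subseteq\{1,\dots,m-1\}$ whose size is a power of two. Its elements are the possible numbers of decoys. Put

$$K=\min\mathcal K,\qquad F=2N\rho^{-T},\qquad \lambda=\frac1{2Nm^2F^2}.$$

Let $q$ be the least integer with $m2^{-q}\le\rho(1-\rho)/(2N)$. We write $U$ for the uniform law on any finite set.

We use one external result (Naor and Naor, 1993; Alon et al., 1992). For every $L$ there is a map $\Gamma$ from $O(\log(L/\lambda))$ bits to $\{0,1\}^L$, computable in time $\mathrm{poly}(L,\log(1/\lambda))$, such that $|\mathbb E_j(-1)^{\langle u,\Gamma(j)\rangle}|\le\lambda$ for all $u\ne0$. By Parseval's identity, every $\mathcal S\subseteq\{0,1\}^L$ satisfies

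$$\mathbb E_{\omega\sim U}\big|\mathbb P_j(\omega\oplus\Gamma(j)\in\mathcal S)-U(\mathcal S)\big|\le\lambda.\tag{5}$$

The seeds of level $t$ form a set $\Omega_t=\{0,1\}^{L_t}$. Take $L_0=\lceil\log_2N\rceil$ and identify the answers with distinct elements of $\Omega_0$. Unused elements are read as answer $1$.

A context for step $t+1$ is

$$c=(k,\omega,j_0,\dots,j_{m-1}),\qquad k\in\mathcal K,\quad\omega\in\Omega_t,$$

where the $j_a$ are inputs to the map $\Gamma$ of length $L_t$. It names the candidates $\omega_a=\omega\oplus\Gamma(j_a)$ for $a=0,\dots,k$.

A seed of level $t+1$ is a pair $(c,\xi)$, with $\xi\in[0,1)$ a multiple of $2^{-q}$. By induction, each level adds $O(T)$ bits.

**The decoder follows the winners.** Given $(c,\xi)$, let $b=B_{t+1}(x,c)$. Cut $[0,1)$ into consecutive intervals, closed on the left, of lengths

$$\rho\mathbf 1\{a=0\}+(1-\rho)b_a,\qquad a=0,\dots,m-1.$$

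Let $A(c,\xi)$ be the index of the interval containing $\xi$, replaced by $0$ if it exceeds $k$. Define $\pi_{t+1}(c,\xi)=\omega_{A(c,\xi)}$. Evaluating this map from $\Omega_{t+1}$ to $\Omega_t$ takes one steered call.

The decoder picks $t$ uniformly from $\{t_0,\dots,T-1\}$, with $t_0$ specified below. It draws a uniform seed of level $t$ and applies $\pi_t,\dots,\pi_1$.

**The annotator works in the other direction.** To *plant* a seed $\sigma\in\Omega_t$, draw $k$ and all the $j$'s uniformly, draw $a$ uniformly from $\{0,\dots,k\}$, and set $\omega=\sigma\oplus\Gamma(j_a)$. Then

$$\mathbb P(c,a\mid\sigma)=\frac{|\Omega_t|}{k+1}\,U(c)\,\mathbf 1\{\omega_a=\sigma\}.\tag{6}$$

The annotator starts from $\sigma_0=y$. Its training example for step $t+1$ is a planting $(c,a)$ of $\sigma_t$. Once $B_{t+1}$ has been fitted, it draws $\sigma_{t+1}$ uniformly from $\pi_{t+1}^{-1}(\sigma_t)$.

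To see that this is possible, define $w(\sigma)=|\Omega_t|\,U(\pi_{t+1}^{-1}(\sigma))$. By (6), with $\xi$ uniform,

$$w(\sigma)=\mathbb E\big[(k+1)\mathbf 1\{A(c,\xi)=a\}\mid\sigma\big].$$

The grid gives token $0$ probability at least $\rho$, and it lowers the probability of any token by at most $2^{-q}$. Therefore

$$w(\sigma)\ge\rho,\qquad w(\sigma)\ge\rho+(1-\rho)\,\mathbb E[(k+1)b_a\mid\sigma]-m2^{-q}.\tag{7}$$

To sample the preimage, plant $\sigma$ and draw $\xi$. If $A(c,\xi)=a$, accept $(c,\xi)$ with probability $(k+1)/m$, and repeat until acceptance. By (6), all preimages are equally likely. Each trial succeeds with probability $w(\sigma)/m\ge\rho/m$.

**It suffices to show that the annotator's seed becomes nearly uniform.** Fix $x$. Until the end of the proof, all errors are conditional on $x$. Let $f_t$ be the density of $\sigma_t$ with respect to $U$. The construction gives

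$$f_0\le2N,\qquad f_{t+1}(\sigma_{t+1})=f_t(\sigma_t)/w(\sigma_t),\tag{8}$$

and in particular $f_t\le F$. Define

$$g_t=\min\{1,1/f_t(\sigma_t)\},\qquad v_t=\mathbb E(1-g_t)=\mathrm{TV}(\text{law of }\sigma_t,U).$$

The maps $\pi_t,\dots,\pi_1$ send $\sigma_t$ to $y$. Applying a map cannot increase total variation, so

$$E\le\frac1{T-t_0}\sum_{t=t_0}^{T-1}v_t.\tag{9}$$

**The classifier may concentrate its mistakes on the most useful questions.** These are the questions with unusually weak decoys. The next lemma shows that this costs at most a factor of two. It also shows that the loss almost disappears when the number of decoys is spread over many scales.

**Lemma 6.** *Let $k$ be uniform on $\mathcal K$. Given $k$, let $S$ be a sum of $k$ independent copies of a variable $X\ge0$ with $\mathbb EX=1$, and put $v=\mathbb E(1-X)_+$. Let $z\ge1$ be a constant, and let $\zeta\in[0,1]$ be any random variable on the same space. Then*

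$$\mathbb E\Big[(1-\zeta)\frac{z+k}{z+S}\Big]\ge1-\kappa\,\mathbb E\zeta-\delta v\tag{10}$$

*in each of the following cases.*

*(a) $\kappa=2$ and $\delta=0$.*

*(b) $0<\delta<1$, $\kappa=1+2\delta$, and $\mathcal K$ consists of at least $16\delta^{-4}$ powers of two, with $K\ge\delta^{-3}$.*

*Proof.* Put $\Delta=(S-k)/(z+k)$, so that $\Delta>-1$ and $\mathbb E\Delta=0$. The fraction in (10) equals $1/(1+\Delta)\ge1-\Delta$. The left side of (10) is thus at least $1-\mathbb E\zeta+\mathbb E[\zeta\Delta]$. Since $\zeta\Delta\ge-\zeta$, part (a) follows.

For (b), suppose first that $v\le\delta$. We use $\zeta\Delta\ge-2\delta\zeta-\mathbf 1\{\Delta<-2\delta\}$. The event $\Delta<-2\delta$ forces the average of the $k$ copies of $(1-X)_+$ to exceed $2\delta$. Each copy has mean $v$ and variance at most $v$. By Chebyshev's inequality, the event has probability at most $v/(K\delta^2)\le\delta v$.

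Now suppose that $v>\delta$. We instead use

$$\frac{1-\zeta}{1+\Delta}\ge1-\zeta-\min\{1,\Delta_+\}.$$

For each fixed $k$, let $\eta_k=\mathbb E\min\{X^2/k,k\}\le1$. The probability that some copy of $X$ exceeds $k$ is at most $\eta_k$. The average of the copies of $X\mathbf 1\{X\le k\}$ has mean at most $1$ and variance at most $\eta_k$. Hence

$$\mathbb E[\min\{1,\Delta_+\}\mid k]\le\eta_k+\sqrt{\eta_k}\le2\sqrt{\eta_k}.$$

Summing two geometric series gives $\sum_{k\in\mathcal K}\min\{X^2/k,k\}\le4X$, so $\sum_k\eta_k\le4$. The average of $2\sqrt{\eta_k}$ is therefore at most $4/\sqrt{|\mathcal K|}\le\delta^2\le\delta v$. ∎

From now on, fix $\kappa$ and $\delta$ for which Lemma 6 applies.

**We will next reduce each step to a scalar recursion.** For $0<g\le1$, let

$$G(g)=\frac{(K+1)g}{1+Kg}\in[g,1].$$

**Lemma 7.** *For $t<T$ there is a function $R_t\ge0$ of $\sigma_t$, with $\mathbb ER_t\le\kappa\epsilon_{t+1}+1/N$, such that*

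$$g_{t+1}\ge\rho g_t+(1-\rho)(1-\theta_t)G(g_t),\qquad \theta_t=\min\{1,R_t+\delta v_t\}.\tag{11}$$

*Proof.* Plant $\sigma_t$, and write $f=f_t(\sigma_t)$ and $z=1/g_t=\max\{1,f\}$. Let $S'$ be the sum of $f_t(\omega_i)$ over the $k$ decoys.

By (6), the pair $(c,a)$ has probability $U(c)f_t(\omega_a)/(k+1)$. The conditional probability of the planted token given $c$ is therefore $\mu_a=f/(f+S')$. Set $\zeta=(1-b_a/\mu_a)_+$. Then

$$b_a\ge(1-\zeta)\mu_a,\qquad \mathbb E\zeta=\epsilon_{t+1}.$$

Since $k\ge K$ and $z\ge1$, we have $(k+1)/(z+k)\ge G(g_t)$. Thus

$$\frac{(k+1)b_a}{f}\ge G(g_t)\,(1-\zeta)\,\frac{z+k}{z+S'}.\tag{12}$$

Given $\sigma_t,k,a$ and $j_a$, the decoy values are independent copies of $f_t(\omega\oplus\Gamma(j))$. Couple each of them independently, by quantiles, to a copy of $X$, the value of $f_t$ at a uniform seed. Let $S$ be the sum of these copies. Given $\sigma_t$ and $k$ they are independent, with $\mathbb EX=1$ and $\mathbb E(1-X)_+=v_t$.

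The expected distance in a quantile coupling is the integral of the absolute difference between the two tail probabilities. Apply (5) to the sets $\{f_t>s\}$ for $0\le s\le F$. The planted $\omega$ has density at most $F$, so $\mathbb E|S-S'|\le mF^2\lambda$. Replacing $S'$ by $S$ changes $(z+k)/(z+S')$ by at most $m|S-S'|$.

Define

$$R_t=\kappa\,\mathbb E[\zeta\mid\sigma_t]+m\,\mathbb E\big[|S-S'|\;\big|\;\sigma_t\big]+\frac1{2N}.$$

Its mean is bounded as claimed, by the choice of $\lambda$.

If $f\le\rho$, then $g_{t+1}=1$ by (7) and (8), and (11) holds. Otherwise $1/f\le G(g_t)/\rho$, so $m2^{-q}/f\le(1-\rho)G(g_t)/(2N)$. Divide (7) by $f$, insert (12), and apply Lemma 6 conditionally on $\sigma_t$. This gives

$$w(\sigma_t)/f\ge\rho g_t+(1-\rho)(1-R_t-\delta v_t)\,G(g_t).$$

We also have $w(\sigma_t)/f\ge\rho g_t$. The right side of (11) is at most one, so (8) completes the proof. ∎

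**A potential counts both the distance still to travel and the answers being lost.** Put

$$\hat\alpha=\ln\big(1+(1-\rho)K\big),\qquad \Lambda=1+\frac{\ln(1/\rho)}{\hat\alpha},\qquad \Psi(g)=\frac{\ln(1/g)}{\hat\alpha}+\frac{1-g}{1-\rho}.$$

Let $g'=\rho g+(1-\rho)(1-\theta)G$, where $G=G(g)$ and $0\le\theta\le1$. The identity $G/g=1+K(1-G)$ gives

$$g'/g=\theta\rho+(1-\theta)\big(1+(1-\rho)K(1-G)\big).$$

Using concavity of the logarithm twice,

$$\ln(g'/g)\ge-\theta\ln(1/\rho)+(1-\theta)(1-G)\hat\alpha .$$

Also $(g'-g)/(1-\rho)=(1-\theta)G-g$. The terms involving $G$ cancel in $\Psi(g)-\Psi(g')$, leaving $\Psi(g)-\Psi(g')\ge1-g-\Lambda\theta$. Since $\Psi$ is decreasing, Lemma 7 yields

$$\Psi(g_{t+1})\le\Psi(g_t)-(1-g_t)+\Lambda(R_t+\delta v_t).\tag{13}$$

**We will finally compare this with a run that has no step errors.** Put $\nu=1-\Lambda\delta$, and assume that

$$\nu>\frac{\ln m}{r\hat\alpha}.\tag{14}$$

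Define $h:[0,\infty)\to[0,1)$ by $h(\Psi(g))=1-g$. This function is increasing, concave and 1-Lipschitz, with $h(0)=0$. Consider the nonnegative deterministic sequence

$$\psi_0=\Psi\big(1/(2N)\big),\qquad\psi_{t+1}=\psi_t-\nu h(\psi_t).$$

While $\psi_t\ge1$, it decreases by at least $\nu h(1)$ per step. Moreover $1-h(\psi)\le\exp(-\hat\alpha\psi+\hat\alpha/(1-\rho))$. The sum of $1-h(\psi_t)$ over these steps is therefore $O(1)$, and their number is at most $\psi_0/\nu+O(1)$. Afterwards, concavity gives $\psi_{t+1}\le(1-\nu h(1))\psi_t$.

We set

$$t_0=\Big\lceil\frac{\ln N}{\nu\hat\alpha}+\sqrt T\Big\rceil .$$

Then $h(\psi_t)\le h(\psi_{t_0})=o(1)$ for $t\ge t_0$. By (14), $t_0<T$ for large $N$.

Now let

$$Z_t=(\Psi(g_t)-\psi_t)_+,\qquad W_t=h(\psi_t+Z_t)-h(\psi_t).$$

Then $Z_0=0$, $0\le W_t\le Z_t$, and $v_t\le h(\psi_t)+\mathbb EW_t$. The map $\psi\mapsto\psi-h(\psi)$ is nondecreasing, so (13) implies

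$$\Psi(g_{t+1})-\psi_{t+1}\le Z_t-W_t+\Lambda R_t+\Lambda\delta\,\mathbb EW_t .$$

The right side is nonnegative and hence bounds $Z_{t+1}$. Taking expectations and summing,

$$\nu\sum_{t<T}\mathbb EW_t\le\Lambda T(\kappa\epsilon+1/N).$$

Substitute this into (9) and average over $x$. Since $t_0/T\to\ln m/(r\nu\hat\alpha)$, we obtain

$$E\le\frac{\kappa\Lambda}{1-\Lambda\delta-\ln m/(r\hat\alpha)}\;\epsilon+o(1).\tag{15}$$

For part (a), take $\mathcal K=\{m-1\}$, $\rho=m\tau/(m-1)$, $\kappa=2$ and $\delta=0$. Then $\hat\alpha=\alpha$ and $\Lambda=1+\beta/\alpha$. By (1), the denominator in (15) is $\tau\Lambda>0$. So (14) holds and the multiplier is $2/\tau$.

For part (b), take $\rho=1/2$ and a small $\delta>0$. Fix a power of two $J\ge16\delta^{-4}$, and let $\mathcal K$ consist of the $J$ largest powers of two below $m$. Then $K\ge m/2^J$, so Lemma 6(b) applies for large $m$. As $m\to\infty$, we have $\Lambda\to1$ and $\hat\alpha/\ln m\to1$. The multiplier in (15) tends to

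$$\frac{1+2\delta}{1-\delta-1/r}.$$

Choose $\delta$ so that the denominator is positive and this limit is below $r/(r-1)+\gamma$. Then choose $m_0$ large enough. This proves Theorem 5. ∎

**Steering cannot improve the factor $r/(r-1)$.**

**Theorem 8.** *Let $0\le\epsilon_0\le1$. For every steered chain, with or without a teacher, there are a single-answer task and classifiers with $\epsilon_t\le\epsilon_0$ for all $t$ and*

$$E\ge\min\Big\{1,\frac m{m-1}\cdot\frac r{r-1}\,\epsilon_0\Big\}-o(1).$$

*Proof.* For large $N$, let $j=\lfloor\log_mN-\sqrt{\log_mN}\rfloor$. The prompt consists of a uniform answer and an independent set of erased steps. With probability

$$\min\Big\{1,\frac m{m-1}\cdot\frac T{T-j}\,\epsilon_0\Big\},$$

this set is uniform among the sets of size $T-j$. Otherwise it is empty.

Define the classifiers in order. On an erased step, let $B_t$ be uniform in every context. On other steps, let $B_t=\mu_t$. Every law on $m$ tokens is within $1-1/m$ of uniform, so each step error is at most $\epsilon_0$.

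Fix a nonempty erased set and the decoder's coins. The output is now determined by at most $j$ returned tokens, so it takes at most $m^j$ values. It is correct with probability at most $m^j/N=o(1)$. Finally, $T/(T-j)\to r/(r-1)$. ∎

**Remark 9 (Where can overthinking come from?).** At fixed step error, the optimal guarantees improve with depth. An intermediate optimum can appear if the step error itself grows. Suppose that the power law of Remark 4 holds, but the samples are divided among the steps. Then $\epsilon\propto r^{1/d}$, and the large-degree guarantee is proportional to $r^{1+1/d}/(r-1)$. This is minimized at $r=d+1$.

## 5. Discussion

**Reductions to small classification problems.** Output codes (Dietterich and Bakiri, 1995; Guruswami and Sahai, 1999) and error-correcting tournaments (Beygelzimer, Langford and Ravikumar, 2009) give constant multipliers for predicting one label. Theorems 1 and 3 identify the exact multiplier for sampled chains at every degree and depth factor. For probability estimation, Beygelzimer et al. (2009) trade computation against a multiplier on pointwise squared error. Their multiplier grows with depth when the computation is logarithmic. Theorem 5 concerns a different goal, that of sampling the whole distribution accurately in total variation.

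**Coding with feedback.** Section 3 builds on Berlekamp's (1964) volume argument and on the liar game (Spencer and Winkler, 1992). Dealing sorted candidates alternately appears in Cooper and Ellis (2010). Outputs whose confidence decreases with the number of corruptions are used by Gupta and Zhang (2023). The counting in Theorem 3 is the classical strong converse with feedback (Wolfowitz, 1978).

Theorem 1 does not follow from codes that correct every pattern of $\tau T$ errors. Binary codes of that kind have no positive rate beyond $\tau=1/3$, whereas Lemma 2 works up to $1/2$. Training each step on the histories produced by earlier ones is the forward training of Ross and Bagnell (2010). The coupling is the one used in speculative decoding (Leviathan et al., 2023).

**Does error have to compound in generation?** Rohatgi, Block et al. (2025) and Jiang et al. (2026) study amplification relative to a fixed, misspecified model class. Zhang et al. (2026) prove tight accumulation bounds for a given chain rule. Our bounds optimize the decomposition itself and are relative to its step errors.

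Rohatgi, Shetty et al. (2025) use backtracking to tolerate imperfect value functions. Golowich, Moitra and Rohatgi (2026) show that nearly quadratic query complexity is necessary with a fixed oracle of constant multiplicative accuracy. That lower bound does not apply here, because each of our steps is trained after the mistakes of earlier steps have been fixed.

**The ingredients of the steered chain.** Finding a planted example among decoys is the contrastive task of van den Oord et al. (2018). Improving a generator with successive discriminators appears in Grover and Ermon (2018). Recycling seeds between levels follows Impagliazzo, Nisan and Wigderson (1994), and running the seed maps in reverse resembles bits-back coding (Townsend et al., 2019). Our contribution is to combine these into a chain with one call per step, and to obtain the sharp multiplier through Lemma 6 and the potential $\Psi$.

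## References

- N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- E. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.
- A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin and A. Strehl. Conditional probability tree estimation analysis and algorithms. *UAI*, 2009.
- A. Beygelzimer, J. Langford and P. Ravikumar. Error-correcting tournaments. *ALT*, 2009.
- J. Cooper and R. Ellis. Linearly bounded liars, adaptive covering codes, and deterministic random walks. *Journal of Combinatorics*, 2010.
- T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.
- N. Golowich, A. Moitra and D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.
- A. Grover and S. Ermon. Boosted generative models. *AAAI*, 2018.
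- M. Gupta and R. Y. Zhang. Efficient interactive coding achieving optimal error resilience over the binary channel. *STOC*, 2023.
- V. Guruswami and A. Sahai. Multiclass learning, boosting, and error-correcting codes. *COLT*, 1999.
- R. Impagliazzo, N. Nisan and A. Wigderson. Pseudorandomness for network algorithms. *STOC*, 1994.
- T. Jiang, H. Zhang, Y. Li and S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- A. Nadgir, V. Balasubramanian and P. Chaudhari. How does Chain of Thought decompose complex tasks? arXiv:2604.08872, 2026.
- J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 1993.
- A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
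- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.
- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- J. Spencer and P. Winkler. Three thresholds for a liar. *Combinatorics, Probability and Computing*, 1992.
- J. Townsend, T. Bird and D. Barber. Practical lossless compression with latent variables using bits back coding. *ICLR*, 2019.
- J. Wolfowitz. *Coding Theorems of Information Theory*, third edition. Springer, 1978.
- Y. Zhang, Z. Dong, T. Cesari and Y. Mao. On the cost and benefit of chain of thought: a learning-theoretic perspective. arXiv:2605.21260, 2026.

## Appendix: Frequently asked questions

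**1. Do the theorems say that a network can learn these steps?**

No. The upper bounds hold for all classifiers and involve whatever step error they attain. Turning them into sample bounds requires a hypothesis such as the power law in Remark 4. For a particular learner, our steps may be harder than the steps of a natural-language solution. This is especially plausible in Section 4, where candidates are presented as seeds.

**2. Can a real model beat the lower bounds?**

Yes, if its errors have favorable structure. Theorems 3 and 8 limit what can be guaranteed from the step errors alone.

**3. What remains unresolved?**

Without a teacher, we have determined the optimal multiplier for general tasks only in the limit of large degree, and our $m_0$ is very large. At a fixed degree, the multiplier for steered chains lies between $\frac m{m-1}\cdot\frac r{r-1}$ and $2/\tau$. We also do not know whether a sampled chain can attain the bound of Theorem 5(b) from demonstrations alone.
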